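\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\def\I{\mathrm{i}} \def\E{\mathrm{e}} \def\EX{\mathbb{E}}
\def\ZN{\mathbb{Z}} \def\RN{\mathbb{R}} \def\CN{\mathbb{C}} \def\TN{\mathbb{T}}
\def\bx{\mathbf{x}} \def\bA{\mathbf{A}} \def\B{\mathcal{B}}
\def\cE{\mathcal{E}} \def\cG{\mathcal{G}} \def\cH{\mathcal{H}} \def\cK{\mathcal{K}}
\def\cR{\mathcal{R}} \def\cT{\mathcal{T}} \def\cU{\mathcal{U}}
\def\cV{\mathcal{V}} \def\cW{\mathcal{W}}

\title{Compressive phase retrieval of stationary multiband signals\\ without phase propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modulated wideband converter with amplitude detectors loses one phase at every sampling instant. This paper determines when these phases follow from the sparsity of the spectrum alone. The signals are stationary processes of full information dimension, for example circular Gaussian processes, with an arbitrary unknown spectral support. Suppose that at least two active subbands have gaps, and that all gaps together exceed half a subband. Then the signal is the only stationary solution of least bandwidth, up to a common cyclic frequency shift and a constant phase (a periodic phase if the subband spectra share a period). The threshold is sharp: below it, every measurable decoder fails almost surely for circular Gaussian signals with almost everywhere continuous spectral density. The results concern identifiability from exact measurements.
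\end{abstract}

\section{Introduction}

Many detectors record the intensity of a wave but not its phase. In $\CN^N$, almost every vector is still determined, up to a phase factor, by $2N$ generic intensity measurements \cite{BCE}. For signals of infinite duration one also has to relate the phases at different times. Schemes for bandlimited signals achieve this by overlapping blocks \cite{PYB}, by interference between shifted copies \cite{LLW}, or by sampling filter outputs at twice the Nyquist rate \cite{Wel,Liu}. Yapar, Pohl and Boche \cite{YPB} treated sparse multiband signals by means of the modulated wideband converter \cite{ME}. Their converter delivers the vector of subband samples with a new unknown phase at every instant. They link these phases by a second device containing a delay line, and they point out that no other way of connecting the blocks appears to be known.

In this paper we show that, for stationary signals, the unused part of the spectrum connects the blocks, and we find how much of it is needed. Let the signal meet $N$ subbands of width $\Omega$, and let $R_{\mathrm L}$ be the measure of its spectrum. The condition is
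\begin{equation}\label{eq:main}
 R_{\mathrm L}<\big(N-\tfrac12\big)\,\Omega .
\end{equation}
If \eqref{eq:main} holds, at least two active subbands are not filled, and the signal has full information dimension, then it is the sparsest stationary solution and is unique up to unavoidable symmetries (Theorem~\ref{thm:unique}). The spectrum may be any measurable set and need not be known. If the reverse strict inequality holds, recovery is impossible for circular Gaussian signals with almost everywhere continuous spectral density (Theorem~\ref{thm:converse}).

The closest earlier results are finite-dimensional. Vectorial and polarimetric phase retrieval recover two finite signals from their Fourier transforms, known up to a common phase at each frequency, under twofold oversampling \cite{RDN,FUCB}. Multichannel autofocus uses a known empty region \cite{MDM}, and blind gain and phase calibration is well understood for generic subspaces \cite{LLB}. Such results cannot be applied window by window, because a spectral gap places no restriction on finitely many samples. We therefore count dimensions per sample. Comparing the tangent spaces of two solutions is an idea from generic global rigidity \cite{Con}. We justify it for processes by a rank theorem for information dimension, analogous to Jung's theorem in free probability \cite{Jung}. The decisive step is a version, for stationary random subspaces, of the linear Kneser theorems in \cite{HLX,MZ}.

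\section{Signal Model and Notations}

\paragraph*{General notations}
Let $\TN=\RN/\ZN$, with Lebesgue measure $|\cdot|$. For $S\subset\TN$, the space $\cV_S$ consists of the sequences in $\ell^2(\ZN,\CN)$ whose Fourier transform vanishes outside $S$. We put $\cR=\ell^2(\ZN,\RN)$ and identify $\CN$ with $\RN^2$. All dimensions are real dimensions.

A \emph{field} is a stationary random sequence in a Euclidean space with finite second moments. Fields that occur together are jointly stationary, and statements about random objects hold almost surely. A \emph{white noise} has independent standard real Gaussian coordinates and is independent of everything introduced before it.

A complex field has \emph{spectrum in $S$} if its spectral measure has a density vanishing outside $S$. By the spectral theorem for the shift, these fields form a closed subspace of $L^2$, orthogonal to the fields with spectrum in $\TN\setminus S$. Conditional expectation given another field commutes with the shift and so preserves this subspace.

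\paragraph*{Signal model}
Let $x(t)$ be a stationary complex bandlimited process with a power spectral density. The set where this density is positive is $\B$, and $R_{\mathrm L}=|\B|$ is the \emph{Landau rate}. As in \cite{YPB}, the frequency range is divided into $L$ subbands $\B_l$ of width $\Omega$. We number the \emph{active} ones, which meet $\B$ in positive measure, by $l=1,\dots,N$.

Let $x_l[n]$ be the sample at time $n/\Omega$ of the component in $\B_l$. The field $\bx=(x_1,\dots,x_N)$ determines $x(t)$ by the sampling theorem. From now on, a \emph{signal} is any such vector field whose entries have nonzero spectral densities $\varphi_l$. We write
\[
 S_l=\{\varphi_l>0\},\qquad g_l=1-|S_l|,\qquad
 g=\sum_{l=1}^N g_l=N-\frac{R_{\mathrm L}}{\Omega},\qquad
 \cV=\bigoplus_{l=1}^N\cV_{S_l}.
\]
Thus \eqref{eq:main} means $g>1/2$. A signal is called \emph{Gaussian} if its entries are independent circular Gaussian processes. This is the case when $x(t)$ is circular Gaussian.

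\paragraph*{Regular signals}
For a field $u$ and a white noise $z$, let $\Lambda_u(\gamma)$ be twice the mutual information rate between $u$ and $\sqrt\gamma\,u+z$. We use the following form of the information dimension rate (cf.\ \cite{WV,GK}):
\[
 d(u)=\liminf_{\gamma\to\infty}\Lambda_u(\gamma)/\log\gamma .
\]
For two fields, let $m(\gamma,\beta)$ be the minimal mean square error of estimating $u'[0]$ from the sequences $\sqrt\gamma\,u+z$ and $\sqrt\beta\,u'+z'$. Then
\begin{equation}\label{eq:immse}
 \Lambda_{(u,u')}(\gamma)=\Lambda_u(\gamma)+\int_0^\gamma m(\gamma,\beta)\,\mathrm d\beta .
\end{equation}
On a finite window this is the chain rule together with the I-MMSE formula \cite{GSV}. It passes to the limit by martingale convergence and dominated convergence. The field $u$ may be absent.

Lemma~\ref{lem:rank} below gives $d(\bx)\le2\sum_l|S_l|$. We call $\bx$ \emph{regular} if equality holds. Gaussian signals are regular, because their error at ratio $\beta$ is $\sum_l\int 2\varphi_l/(2+\beta\varphi_l)$. Moreover, any signal becomes regular after adding an arbitrarily weak independent Gaussian signal with the same sets $S_l$. Indeed, revealing the original signal can only lower the error.

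\section{Measurement Setup}\label{sec:setup}

\paragraph*{Modulated wideband converter}
Each of $M$ branches multiplies $x(t)$ by a $1/\Omega$-periodic function, applies a low-pass filter with cutoff $\Omega/2$, and samples the squared amplitude at rate $\Omega$. As shown in \cite{YPB}, the samples at time $n$ are the squared moduli of the entries of $\bA\bx[n]$. Here $\bA\in\CN^{M\times L}$ contains the Fourier coefficients of the modulators, and $\bx[n]$ is padded with zeros. We take no other measurements.

\paragraph*{Specification of parameters}
We only require that the samples determine the active set and the \emph{snapshots}
\[
 \bx[n]\,\bx[n]^*,\qquad n\in\ZN .
\]
No choice of $\bA$ can provide more. The matrix of \cite{YPB} achieves this with $M=8N-4$, provided that a certain linear form in $\bx[n]$ does not vanish.

If $\bx[0]$ has a probability density, as for Gaussian signals, then almost every $\bA$ with $M=2N$ is sufficient. This is the count of \cite{BCE}. Fix a vector. Its $N$-sparse competitors, taken modulo phase, form a semialgebraic set of dimension $2N-1$. Each of them imposes one nontrivial real equation on each of the $2N$ rows. So the bad matrices form a null set, and Fubini's theorem gives the claim.

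\paragraph*{Unavoidable ambiguities}
We call two sequences \emph{equivalent} if
\begin{equation}\label{eq:equiv}
 \bx'[n]=c[n]\,\E^{2\pi\I\tau n}\,\bx[n],\qquad n\in\ZN,
\end{equation}
for some $\tau\in\TN$ and some periodic unimodular $c$. For $g>0$, let $q$ be the largest integer such that all $S_l$ are $1/q$-periodic up to null sets. For example, $q=1$ if some $S_l$ is a proper arc. If $c$ has period $q$, then \eqref{eq:equiv} preserves the snapshots and replaces $S_l$ by $S_l+\tau$. So it also preserves the Landau rate.

\section{Counting Dimensions}

\paragraph*{Invariant subspaces}
Consider random operators $A$ on $\ell^2(\ZN,\RN^r)$ with essentially bounded norm, such that shifting the randomness replaces the block $A_{n,k}$ by $A_{n+1,k+1}$. After complexification they form a finite von Neumann algebra with faithful trace $\EX\operatorname{tr}A_{0,0}$. A random closed subspace $\cW$ is \emph{invariant} if its projection $P_\cW$ lies in this algebra, and $\dim\cW$ is the trace of $P_\cW$. In particular, $\dim\cR=1$ and $\dim\cV_S=2|S|$.

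Pointwise multiplication by a stationary sequence is a closed operator affiliated with the algebra. Sums and images of subspaces always mean their closures. We use the following standard facts, see \cite{Nel} and \cite[Ch.~8]{Lueck}.

\begin{itemize}
\item Nested invariant subspaces of equal dimension coincide, and
$\dim(\cW+\cW')+\dim(\cW\cap\cW')=\dim\cW+\dim\cW'$.
\item The domain of an affiliated operator $A$ meets $\cW$ in a dense subspace, and $\dim A\cW=\dim\cW-\dim(\cW\cap\ker A)$.
\item The affiliated operators form a $*$-algebra whose operations are continuous for convergence in measure. Every $A$ has a partial inverse with $A^\dagger A=1-P_{\ker A}$.
\end{itemize}

Pointwise linear identities are read as identities in this algebra. Multiplication by a nowhere vanishing scalar field is invertible, so it respects sums, intersections and dimensions.

\paragraph*{Products}
A \emph{Gaussian field of $\cW$} is a field $w=Az$, where $z$ is a white noise and $A$ is a bounded invariant operator whose range is dense in $\cW$. If $\cW\subset\cV_S$, then $w$ has spectrum in $S$. Indeed, $\EX|\sum_n\overline{c[n]}w[n]|^2\le2\|A\|^2\|P_{\cV_S}c\|^2$.

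For a space $\cW$ of scalar sequences, let $\cW\cdot\cK$ be the closed span of the pointwise products. If $\cK$ and $\cT$ are invariant subspaces introduced before $z$, then
\begin{equation}\label{eq:gauss}
 \cW\cdot\cK\subset\cT\quad\Longleftrightarrow\quad w\cK\subset\cT .
\end{equation}
To see this, condition on everything except $z$ and fix $k\in\cK$ and $\lambda\in\cT^\perp$. Then $wk\in\ell^2$, and $\langle wk,\lambda\rangle$ is a centered Gaussian variable which vanishes exactly when $\lambda\perp\cW k$. Now let $k$ and $\lambda$ run through countable dense sets. Since multiplications commute, \eqref{eq:gauss} implies, for every nowhere vanishing scalar field $a$,
\begin{equation}\label{eq:commute}
 \cW\cdot(a\cK)=a(\cW\cdot\cK).
\end{equation}

Finally, let $\eta\in\ell^2$ and let $F=\{n:\eta[n]=c\}$ with $c\ne0$. This set is finite, and
\begin{equation}\label{eq:level}
 \eta\cT\subset\cT\quad\Longrightarrow\quad 1_F\cT\subset\cT,
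\end{equation}
provided that $\eta$ is real or $\cT$ is a complex subspace. The reason is that $1_F$ is a uniform limit of polynomials in $\eta$, by the theorems of Weierstrass and Runge.

\paragraph*{Systems of equations}
A \emph{system} for a field $u$ consists of finitely many real polynomial equations $\Phi(u[n])=0$ of degree at most two, and of requirements that certain complex coordinates have spectrum in given sets $S$. Its \emph{tangent space} at a solution $u$ is the invariant subspace of all $\dot u\in\ell^2$ such that $\Phi'(u[n])\dot u[n]=0$ for all $n$ and those coordinates lie in the spaces $\cV_S$.

\begin{lemma}\label{lem:rank}
Let $(u,u')$ solve a system with tangent space $\cG$, and put $\cG_0=\{\dot u':(0,\dot u')\in\cG\}$. Then
\[
 d(u)\le d(u,u')\le d(u)+\dim\cG_0 .
\]
In particular, the information dimension of a solution is at most the dimension of its tangent space.
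\end{lemma}

\begin{proof}
We use \eqref{eq:immse}. Since $0\le m\le C\min(1,1/\beta)$, it suffices to show that every limit $\mu$ of $\beta m(\gamma,\beta)$ along a sequence with $\beta\to\infty$ and $\gamma/\beta\to\infty$ satisfies $\mu\le\dim\cG_0$.

Let $(e,e')$ be the field $(u,u')$ minus its conditional mean given the two observed sequences. Then $\EX|e[0]|^2\le C/\gamma$. So along a subsequence, $\sqrt\beta\,(e,e')$ converges weakly in $L^2$ to a field $(0,w)$ with $\EX|w[0]|^2\le\mu$. This field inherits the spectral requirements.

Let $Q$ be the quadratic part of $\Phi$. Expanding $\Phi$ around $(u,u')$ and around its conditional mean gives
\[
 \Phi'(u,u')(e,e')=Q(e,e')+\EX\big[Q(e,e')\mid\text{observations}\big].
\]
The right side is $O(1/\beta)$ in $L^1$, and $\Phi'(u,u')$ is square integrable. Multiplying by $\sqrt\beta$ and testing against bounded variables yields $\Phi'(u,u')(0,w)=0$.

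The variable $\sqrt\beta\,e'[0]+z'[0]$ is a function of the observations, so it is orthogonal to $e'[0]$. In the limit this gives $\mu=-\EX\langle w[0],z'[0]\rangle$.

Let $P_1$ be the projection that imposes the spectral requirements on $\dot u'$. Let $P_2$ be the pointwise projection that imposes $\Phi'(u,u')(0,\dot u')=0$. For every bounded invariant $A$ depending only on $(u,u')$, the variable $w[0]$ is orthogonal in $L^2$ to $((1-P_j)Az')[0]$. For $j=1$ the spectra are disjoint, and for $j=2$ orthogonality holds pointwise. Now
\[
 1-(P_1P_2)^k=\big[(1-P_2)+(1-P_1)P_2\big]\sum_{i<k}(P_1P_2)^i .
\]
Moreover, $(P_1P_2)^k$ and its adjoint converge strongly to $P_{\cG_0}$ by the theorem on alternating projections. Hence
$\mu=-\EX\langle w[0],(P_{\cG_0}z')[0]\rangle\le\sqrt{\mu\dim\cG_0}$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $u$ solve a system with tangent space $\cG$, and let $d(u)=\dim\cG$. Add an unknown $k$, subject to spectral requirements and to equations $B(u[n])k[n]=0$ with $B$ affine. Let $\cK$ be the space of solutions $k\in\ell^2$. Then the tangent space $\widetilde\cG$ of the enlarged system at $(u,P_\cK z)$ projects onto a dense subspace of $\cG$.
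\end{lemma}

\begin{proof}
Put $k=P_\cK z$. Even if $u$ is known exactly, the error of estimating $k[0]$ from $\sqrt\beta\,k+z'$ is $\dim\cK/(1+\beta)$. By \eqref{eq:immse} and Lemma~\ref{lem:rank},
\[
 \dim\cG+\dim\cK\le d(u,k)\le\dim\widetilde\cG .
\]
The projection $\widetilde\cG\to\cG$ has kernel $\{0\}\times\cK$. So its image has dimension $\dim\cG$.
\end{proof}

\paragraph*{An inequality of Kneser type}
The next lemma says that dimensions add under pointwise multiplication, unless finitely supported sequences appear.

\begin{lemma}\label{lem:kneser}
Let $\Theta,\cK,\cU$ be invariant complex subspaces of $\ell^2(\ZN,\CN)$, and let $x$ be a nowhere vanishing scalar field. Suppose that $\cU$ contains $\cK$, $x\Theta$ and $\Theta\cdot\cK$, but no nonzero finitely supported sequence. Then $\dim\cU\ge\dim\cK+\dim\Theta$.
\end{lemma}

\begin{proof}
Take Gaussian fields $\vartheta$ of $\Theta$ and $k$ of $\cK$. The fields $a=1+\vartheta$ and $b=x+k$ vanish nowhere, since their entries are conditionally Gaussian with nonzero mean. Put
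\[
 \cT=a\cK+b\Theta,\qquad \cH=b^{-1}\cK\cap a^{-1}\Theta .
\]
By \eqref{eq:gauss}, $\cT\subset\cU$. Also $\dim\cT=\dim\cK+\dim\Theta-\dim\cH$. So we have to show that $\cH=0$.

Let $\vartheta'$ be formed like $\vartheta$ from a new white noise, and put $a_t=1+\vartheta\cos t+\vartheta'\sin t$. Let $p_t$ project onto $\cK\cap a_t^{-1}b\Theta$. Then $p_0$ projects onto $b\cH$. The trace of $p_t$ does not depend on $t$, because its law does not. With $M_t=P_{(b\Theta)^\perp}a_tP_\cK$ we have $M_tp_t=0$. Hence
\[
 (1-p_0)p_t=M_0^\dagger(M_0-M_t)p_t\longrightarrow0
\]
in measure as $t\to0$. Since the traces agree, $p_t\to p_0$ in measure.

Next, $P_{\cT^\perp}a_tp_t=0$ and $P_{\cT^\perp}a_0p_t=0$. Subtracting, dividing by $t$ and passing to the limit gives $P_{\cT^\perp}\vartheta'p_0=0$. By \eqref{eq:gauss} and \eqref{eq:commute},
\[
 \cH\cdot(b\Theta)=\Theta\cdot(b\cH)\subset\cT .
\]
Rotating $k$ instead of $\vartheta$ shows in the same way that $\cH\cdot(a\cK)\subset\cT$. Thus $\eta\cT\subset\cT$ for all $\eta\in\cH$.

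If $\cH\ne0$, choose a nonzero $\eta\in\cH$ with $ab\eta\in\ell^2$. Then $ab\eta\in\cT$. By \eqref{eq:level}, $\cT$ contains a nonzero finitely supported sequence $1_Fab\eta$, which is excluded.
\end{proof}

\section{Recovery Procedure}

Let $\bx$ be regular, let $g>1/2$, and let at least two $g_l$ be positive. The recovery rule is to choose a stationary signal of least Landau rate with the observed snapshots. We justify it in four steps.

\paragraph*{I. Infinitesimal phase changes}
First, no $x_l[n]$ vanishes. Let $\chi$ be the indicator of the zeros of $x_l$, and add the equations $\chi^2=\chi$ and $\chi x_l=0$ to the spectral requirements on $\bx$. They force $\dot\chi=0$, so the tangent space is $\{v\in\cV:\chi v_l=0\}$. By Lemma~\ref{lem:rank} and regularity it equals $\cV$. Hence $\chi=0$.

Put $\cT=\cV+\I\bx\cR$, and let $e_{l,n}$ be the unit sequence in subband $l$ at time $n$. We prove two statements.
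\begin{itemize}
\item[(a)] If $\theta\in\cR$ and $\I\theta\bx\in\cV$, then $\theta=0$.
\item[(b)] If $g_l>0$, then $\cT$ contains none of the lines $\CN e_{l,n}$.
\end{itemize}
Let $\cE$ be the closed span of the lines $\CN e_{l,n}$ contained in $\cT$. Put $\chi_l[n]=0$ for these lines and $\chi_l[n]=1$ for the others. Write $\alpha_l=\EX\chi_l[0]$ and $\alpha=\EX\max_l\chi_l[0]$. The field $(\bx,\chi)$, with the equations $\chi_l^2=\chi_l$, has tangent space $\cV\times\{0\}$ and satisfies the hypothesis of Lemma~\ref{lem:generic}. Add unknowns $(\theta,v,e)$ with $\theta$ real and
\[
 \I\theta\bx=v+e,\qquad \chi_le_l=0,\qquad v_l\text{ has spectrum in }S_l .
\]
Let $\Theta_0$ be the projection of their solution space onto the coordinate $\theta$. The solution space has dimension $\dim\Theta_0+\dim(\cV\cap\cE)$. It is the kernel of the map $(\theta,v,e)\mapsto\I\theta\bx-v-e$ on $\cR\oplus\cV\oplus\cE$, whose image is $\cT$. Therefore
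\begin{equation}\label{eq:dimT}
 \dim\cT=1+\dim(\cV+\cE)-\dim\Theta_0 .
\end{equation}

At the Gaussian solution, whose first coordinate $\vartheta$ is a Gaussian field of $\Theta_0$, the linearized equation is
\[
 \I\vartheta\dot\bx=\dot v+\dot e-\I\dot\theta\bx,\qquad \dot v\in\cV,\ \dot e\in\cE .
\]
Lemma~\ref{lem:generic} gives $\vartheta\cV\subset\cT$, so $\Theta_0\cdot\cV\subset\cT$ by \eqref{eq:gauss}. Bounded real multipliers preserve $\I\bx\cR$. Hence $\theta\cT\subset\cT$ for every $\theta\in\Theta_0$.

If $\theta[n]\neq0$, then \eqref{eq:level} gives a finite set $F\ni n$ with $1_F\cV\subset\cT$. But $1_F\cV$ contains all sequences supported in $F$, since a nonzero trigonometric polynomial cannot vanish on $S_l$. So $\chi_l[n]=0$ for all $l$. This shows $\dim\Theta_0\le1-\alpha$.

The $l$-th component of $(\cV+\cE)^\perp$ lies in $\cV_{S_l}^\perp$ and is supported where $\chi_l=1$. The diagonal block of its projection at time $0$ thus has trace at most $2g_l\chi_l[0]$. With \eqref{eq:dimT} we get
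\[
 2g-1\ \le\ \dim\cT^\perp\ \le\ 2\sum_lg_l\alpha_l-\alpha\ \le\ (2g-1)\,\alpha ,
\]
where the first inequality is $\dim\cT\le\dim\cV+1$. Since $2g-1>0$, it follows that $\alpha=1$, and that $\alpha_l=1$ whenever $g_l>0$. This proves (b). It also gives $\Theta_0=0$, which proves (a). This step used only regularity and $g>1/2$.

\paragraph*{II. Comparison with a second solution}
Let $\bx'$ be a signal, jointly stationary with $\bx$, which has the same snapshots and no larger Landau rate. Define $S_l'$ and $\cV'$ accordingly. Then $\bx'=D\bx$ for a unimodular field $D$. We regard $(\bx,\bx',D)$ as a solution of the system formed by $\bx'=D\bx$, $|D|^2=1$ and the spectral requirements.

Put $\cW=\overline D\cV'$. In the coordinates $v=\dot\bx$, $w=\overline D\dot\bx'$ and $\dot D=\I\theta D$, the tangent space is
\[
 \cG=\{(v,w,\theta)\in\cV\times\cW\times\cR:\ w-v=\I\theta\bx\}.
\]
By (a), the projection $\cG\to\cW$ is injective. Lemma~\ref{lem:rank} yields
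\[
 \dim\cV=d(\bx)\le d(\bx,\bx',D)\le d(\bx')\le\dim\cV'\le\dim\cV .
\]
So $\bx'$ is regular and has the same value of $g$. Statement (a) for $\bx'$ shows that $\cG\to\cV$ is injective too. By Lemma~\ref{lem:rank} once more,
\begin{equation}\label{eq:smooth}
 d(\bx,\bx',D)=\dim\cG=\dim\cV=\dim\cW .
\end{equation}
In particular, $\cG\to\cW$ has dense image, and hence $\cW\subset\cT$.

Put $\cK=\cV\cap\cW$ and $\cU=\cV+\cW\subset\cT$. Both are direct sums of complex subspaces $\cK_l$ and $\cU_l$, one for each subband. Let $\Theta$ be the projection of $\cG$ onto the coordinate $\theta$. The kernel of this projection is a copy of $\cK$, so $\dim\Theta=\dim\cV-\dim\cK$. Consequently,
\begin{equation}\label{eq:sum}
 \sum_{l=1}^N\big(\dim\cU_l-\dim\cK_l\big)=2\dim\Theta .
\end{equation}

\paragraph*{III. Contribution of a single subband}
We show that each subband with a gap accounts for the whole of \eqref{eq:sum}:
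\begin{equation}\label{eq:each}
 \dim\cU_l-\dim\cK_l\ge2\dim\Theta\qquad\text{if }g_l>0 .
\end{equation}
This is Lemma~\ref{lem:kneser} for $\Theta+\I\Theta$, $\cK_l$, $\cU_l$ and $x_l$, once its hypotheses are checked.

The inclusions $\cK_l\subset\cU_l$ and $x_l\Theta\subset\cU_l$ hold by definition. By \eqref{eq:smooth} we may apply Lemma~\ref{lem:generic} to new unknowns $k,k'$ with $k'=Dk$ and spectra in $S_l$ and $S_l'$, respectively. At the Gaussian solution, $k_l$ is a Gaussian field of $\cK_l$, and the linearized equation is
\[
 \I\theta k=\overline D\dot k'-\dot k\in\cU .
\]
Thus $k_l\Theta\subset\cU_l$, and $\cK_l\cdot\Theta\subset\cU_l$ by \eqref{eq:gauss}.

It remains to exclude finitely supported sequences. Fix $r\geq1$, and let $F$ be the union of all supports of diameter at most $r$ of elements of $\cU_l$. For $0<\tau<1/r$ consider the invariant subspace
\[
 \cU_l^\tau=\sum_{j=0}^r\E^{2\pi\I j\tau n}\,\cU_l
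 =\sum_{j=0}^r\big(\cV_{S_l+j\tau}+\overline D\,\cV_{S_l'+j\tau}\big).
\]
It contains $\cU_l$, and it contains $\ell^2(F,\CN)$ by Vandermonde's determinant. Translation is continuous in $L^1(\TN)$, so $\dim\cU_l^\tau\to\dim\cU_l$ as $\tau\to0$. Hence $\ell^2(F,\CN)\subset\cU_l$. As $\cU\subset\cT$, statement (b) forces $F=\emptyset$. This proves \eqref{eq:each}.

\paragraph*{IV. Identification of the phases}
Two of the $g_l$ are positive, and all terms in \eqref{eq:sum} are nonnegative. So \eqref{eq:sum} and \eqref{eq:each} give $\Theta=0$ and $\cU=\cK$. This means $D\cV_{S_l}=\cV_{S_l'}$ for all $l$.

Let $\rho_l(k)=\int_{S_l}\E^{2\pi\I kf}\,\mathrm df$, and define $\rho_l'$ likewise. Comparing the matrices of the two projections gives
\[
 \rho_l'(k)=D[n+k]\,\overline{D[n]}\,\rho_l(k),\qquad n,k\in\ZN .
\]
So $D[n+k]/D[n]$ is a deterministic constant whenever some $\rho_l(k)$ is nonzero. These $k$ generate the group $q\ZN$. Therefore $D[n+q]=\E^{2\pi\I q\tau}D[n]$ for a constant $\tau$.

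\paragraph*{Summary}
The four steps prove our main result.

\begin{theorem}\label{thm:unique}
Let $\bx$ be a regular signal with $N$ active subbands and $R_{\mathrm L}<(N-\frac12)\Omega$. Assume that $g_l>0$ for at least two active subbands. Let $\bx'$ be any signal which is jointly stationary with $\bx$, has the same snapshots, and has Landau rate at most $R_{\mathrm L}$. Then \eqref{eq:equiv} holds almost surely, with a constant $\tau$ and a random $q$-periodic $c$, and $S_l'=S_l+\tau$ for all $l$. In particular, if $q=1$ and $S'_l=S_l$ for all $l$, the two signals differ by one global phase factor.
\end{theorem}

\begin{corollary}\label{cor:decoder}
There is a single map which, for every ergodic signal satisfying the hypotheses of Theorem~\ref{thm:unique} with $q=1$, almost surely recovers the sample path from its snapshots up to a factor $c\,\E^{2\pi\I\tau n}$ with $|c|=1$. If the sets $S_l$ are known, only the constant $c$ remains.
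\end{corollary}

\begin{proof}
Let $\bx^\circ$ be the unique multiple $c\,\E^{2\pi\I\tau n}\bx[n]$ whose first entry is positive at $n=0$ and $n=1$. Take two admissible signals whose snapshots have the same law $\nu$. Couple them so that they share their snapshots and are conditionally independent given these. This coupling is stationary. Theorem~\ref{thm:unique}, applied to the signal of larger Landau rate, shows that the normalized paths agree. By conditional independence, $\bx^\circ$ is therefore a measurable function of the snapshots, and this function depends only on $\nu$.

By the ergodic theorem, $\nu$ can be read off from the observed sequence. The time averaged autocorrelations of $\bx^\circ$ then give the sets $S_l+\tau$. If the $S_l$ are known, this determines $\tau$ because $q=1$.
\end{proof}

\begin{remark}
Two gaps are necessary in Theorem~\ref{thm:unique}. Let $\bx$ be Gaussian with $g_l=0$ for $l\ge2$. Then $(\overline{x_1}/x_1)\,\bx$ has the same snapshots. Its first entry has spectrum in $-S_1$, and the others have spectral densities by independence. So its Landau rate is no larger. It is not equivalent to $\bx$, because the finite-dimensional laws of $x_1$ are nondegenerate.
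\end{remark}

\section{Necessity of the Threshold}

A snapshot has $2N-1$ real parameters, whereas $d(\bx)=2N-2g$. This count alone does not exclude a measurable decoder for $g<1/2$, since measurable maps can raise dimension. We show instead that the phases keep a positive entropy given all snapshots.

Let $\bx$ be Gaussian with almost everywhere continuous $\varphi_l$ and $g<1/2$. Put $\psi[n]=\arg x_1[n]$ and $\widetilde\bx[n]=\E^{-\I\psi[n]}\bx[n]\in\RN_+\times\CN^{N-1}$. Observing the snapshots is the same as observing $\widetilde\bx$. The constants $C$ below depend only on the law of $\bx$.

\paragraph*{I. A periodic pattern}
For a large prime $p$ there are sets $J_l\subset\ZN/p\ZN$ such that $\varphi_l$ is bounded away from zero on the arcs $j/p+[-\frac1{2p},\frac1{2p}]$, $j\in J_l$, and
\[
 2\sum_l\big(p-|J_l|+1\big)<p .
\]
Choose $2N$ disjoint sets $I_l,I_l'\subset\ZN$, where $I_l$ and $I_l'$ each consist of $p-|J_l|+1$ residue classes. At least one class is left over.

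We use Chebotarev's theorem that every minor of the Fourier matrix of prime order is nonzero \cite{Tao}. First, it provides $p$-periodic sequences $a_l,b_l$ with frequencies in $J_l/p$ and supports exactly $I_l,I_l'$. Second, the Fourier submatrix with rows $J_l$ and the $|J_l|-1$ classes outside $I_l$ as columns is injective. Splitting a sequence into residue classes therefore gives
\begin{equation}\label{eq:riesz}
 \int_\TN|\widehat c\,|^2\varphi_l\ \ge\ \|c\|^2/C
\end{equation}
for all finitely supported $c$ which vanish on $I_l$. The same holds with $I_l'$.

\paragraph*{II. A determinant}
Consider the window $1,\dots,T$, where $p$ divides $T$. Let $F$ be the set of its times in the leftover classes, so that $|F|\ge T/p$. On the window write $(\bx,\overline\bx)=\Gamma G$, with $G$ standard Gaussian in $\RN^{2NT}$. Let $u_n\in\CN^{2NT}$ equal $(\I\bx[n],-\I\overline{\bx[n]})$ at time $n$ and zero elsewhere. For a set $J$ of $r=(2N-1)T+|F|$ columns of $\Gamma$, put
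\[
 \Delta=\det\big[(u_n)_{n\notin F},\ \Gamma_J\big].
\]
We claim that $J$ can be chosen so that
\begin{equation}\label{eq:det}
 \EX\log|\Delta|\ge-CT .
\end{equation}

Delete from $\Gamma$ the rows of $x_l[n]$ for $n\in I_l$ and of $\overline{x_l[n]}$ for $n\in I_l'$. A set $R$ of $r$ rows remains. By independence, circularity and \eqref{eq:riesz}, the Gram matrix of these rows is at least $1/C$ times the identity. The Cauchy--Binet formula has at most $2^{2NT}$ terms, so some $J$ satisfies $|\det\Gamma_{R,J}|\ge\E^{-CT}$.

Let $\zeta$ be a circular Gaussian process with flat spectrum on $[-\frac1{2p},\frac1{2p}]$. The sequence $\zeta a_l+\overline\zeta b_l$ is a sum of at most $2p$ processes with bounded spectral densities on the arcs chosen in Step~I. Hence, for some $\varepsilon>0$ independent of $T$, the real covariance of $\varepsilon(\zeta a_l+\overline\zeta b_l)_l$ is dominated by that of $\bx$. So there is an independent Gaussian vector $\bx^0$ such that, for every $|s|=1$,
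\[
 \bx^0+\varepsilon\big(s\,\zeta a_l+s^{-1}\overline\zeta\,b_l\big)_l
\]
has the law of $\bx$ on the window.

After this substitution, $\Delta$ is a Laurent polynomial in $s$. The coefficient of $s$ in $u_n$ is $\I\varepsilon\zeta[n]\,(a_l[n],-\overline{b_l[n]})_l$. For $n\notin F$ it has exactly one nonzero entry, and this entry lies in a deleted row. The leading coefficient of $\Delta$ therefore has modulus at least
\[
 \E^{-CT}\,|\det\Gamma_{R,J}|\prod_{n\notin F}|\zeta[n]| .
\]
By Jensen's formula, the mean of $\log|\Delta|$ over $|s|=1$ is at least the logarithm of this quantity. Taking expectations proves \eqref{eq:det}.

\paragraph*{III. Entropy of the phases}
Let $Y\in\RN^r$ collect $\widetilde\bx[1],\dots,\widetilde\bx[T]$ and the phases $\psi[n]$, $n\in F$. Fix the coordinates of $G$ outside $J$. The vector $u_n$ is the derivative with respect to $\psi[n]$, and $\mathrm d\bx[n]=|x_1[n]|\,\mathrm d\psi[n]\,\mathrm d\widetilde\bx[n]$. So the map $G_J\mapsto Y$ has a Jacobian of modulus
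\[
 2^{-NT}|\Delta|\Big/\prod_{n=1}^T|x_1[n]| .
\]
Each of its fibers is given by $r$ real equations of degree at most two. They prescribe $\bx[n]$ for $n\in F$ and $\overline{x_1[n]}\,\bx[n]$ for $n\notin F$. By B\'ezout's theorem, a fiber has at most $2^r$ regular points. Change of variables and \eqref{eq:det} now give, for the differential entropy,
\[
 h(Y)\ge h(Y\mid G_{J^c})\ge h(G_J)-CT-r\log2\ge-CT .
\]
The vector $\widetilde\bx[1],\dots,\widetilde\bx[T]$ has entropy at most $CT$, since its variances are bounded. So, given this vector, the phases on $F$ have entropy at least $-CT$.

Divide the circle into $m$ equal arcs, and let $\xi[n]$ be the arc containing $\psi[n]$. We obtain
\[
 \tfrac1T\,H\big(\xi[1],\dots,\xi[T]\,\big|\,\widetilde\bx[1],\dots,\widetilde\bx[T]\big)\ge p^{-1}\log m-C .
\]
By the chain rule and martingale convergence, the left side tends to $H(\xi[0]\mid(\xi[n])_{n<0},\widetilde\bx)$. Using the chain rule again, we get for the entire sequence $\widetilde\bx$
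\begin{equation}\label{eq:entropy}
 H\big(\xi[1],\dots,\xi[T]\,\big|\,\widetilde\bx\big)\ge T\,(p^{-1}\log m-C).
\end{equation}

Let $\bx'$ be a copy of $\bx$ with the same snapshots, conditionally independent given these. Suppose that \eqref{eq:equiv} holds with positive probability for some fixed period of $c$. The conditional probability of this event given $\bx$ is shift invariant. Gaussian processes with spectral densities are ergodic, so it equals a constant $\mu>0$. Given $\widetilde\bx$, the path $\bx$ therefore lies in one of at most $1/\mu$ classes for this period.

In each class, $O(T)$ choices of $(c,\tau)$ approximate all phases on the window to within $2\pi/m$. Each choice leaves at most three values for every $\xi[n]$. So the left side of \eqref{eq:entropy} is at most $T\log3+O(\log T)$ for fixed $m$. This is a contradiction when $m$ is large.

\paragraph*{Summary}
If a decoder succeeded with positive probability, then both copies would be equivalent to its output with positive probability. We have thus proved the following.

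\begin{theorem}\label{thm:converse}
Let $\bx$ be a Gaussian signal with almost everywhere continuous spectral densities and $R_{\mathrm L}>(N-\frac12)\Omega$. Then there is a jointly stationary signal with the same law and the same snapshots which is almost surely not equivalent to $\bx$. Whatever the matrix $\bA$, every measurable decoder fails with probability one to recover $\bx$ up to equivalence, even if it knows the law of $\bx$.
\end{theorem}

\section{Discussion}

\paragraph*{Sampling rate}
For Gaussian signals covered by Corollary~\ref{cor:decoder}, Section~\ref{sec:setup} shows that $2N$ branches suffice. The total rate is $2N\Omega$. The scheme of \cite{YPB}, designed for signals of finite energy, uses $8N\Omega$. If each of $N\ge2$ active subbands contains a guard interval of relative width $\delta$, then the threshold is $\delta=1/(2N)$ and the rate is $2R_{\mathrm L}/(1-\delta)$. With guard intervals of ten percent, six Gaussian bands can be recovered without phase propagation. Four bands with piecewise continuous densities cannot, however many branches are used.

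\paragraph*{Phase propagation}
Consider a Gaussian signal with $K$ disjoint bands of width $\Omega$ at arbitrary carrier frequencies. If every band coincides with a subband, then $g=0$, and for piecewise continuous densities Theorem~\ref{thm:converse} shows that measurements beyond the converter are indispensable. In every other position $N\ge K+1$, so $g\ge1$. Since each $g_l<1$, two active subbands have gaps. Each gap is an arc, so $q=1$ and Corollary~\ref{cor:decoder} applies. Within this family, phase propagation is needed only when all bands are aligned with the grid.

\paragraph*{Limitations and open questions}
For Gaussian signals with almost everywhere continuous densities and $g\ne1/2$, the two theorems and the remark show that the hypotheses of Theorem~\ref{thm:unique} are necessary and sufficient for its conclusion. The case $g=1/2$ remains open. Uniqueness is proved among stationary solutions, which is enough for almost sure decoding; it is not proved against every individual sequence. The decoder uses the entire sequence of exact measurements. We have not given an efficient algorithm or an error bound under noise.

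\end{document}
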